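# Nonparametric identification of finite mixtures with fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add an individual effect with unrestricted distribution to the finite-mixture model for repeated measurements. Given one of $K$ latent types, the shocks are i.i.d. and independent of the effect. Without the effect, three measurements identify a mixture with linearly independent components. We show by example that, with the effect, $2K-1$ measurements can fail, even if the shock densities are smooth and all their translates are linearly independent. The bound is exact: $2K$ measurements give identification, up to labels and location normalizations, among models with at most $K$ types whose shock characteristic functions vanish on no interval. The failures are exceptional. For every known $K$, two measurements identify all models outside a meager set. For these models, least squares on a suitable frequency grid estimates the mixing proportions at the parametric rate.

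*Keywords:* finite mixture, fixed effect, Kotlarski's lemma, lower bound, repeated measurements.

## Introduction

Repeated measurements are the main tool for recovering latent heterogeneity without parametric restrictions. For finite mixtures, Bonhomme, Jochmans and Robin (2013, 2016) give a constructive proof that three measurements are enough, whatever the number $K$ of components, provided the components are linearly independent; see also Allman et al. (2009). Two are in general too few (Hall and Zhou 2003). Without linear independence the exact number is $2K-1$ (Vandermeulen and Scott 2019), and Vandermeulen and Saitenmacher (2022) treat intermediate cases. A separate literature studies the additive model $y_t=\alpha+\eta_t$, which is identified from two measurements; see, e.g., Kotlarski (1967), Li and Vuong (1998), and Evdokimov and White (2012).

In their study of earnings, Bonhomme et al. (2013) set these two models against each other. The mixture lets earnings risk differ across individuals but allows only $K$ permanent earnings levels. The additive model allows a continuum of levels but gives everybody the same risk. We ask how far their identification theorem extends to the model that contains both. In it, $\alpha$ has an arbitrary distribution and the shocks $\eta_t$ are drawn from one of $K$ unknown distributions.

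Our first finding is that linear independence no longer reduces the number of measurements required. The table gives the smallest number that guarantees identification when $K\ge2$. The first row is known. The other two are proved here, for shocks whose characteristic functions vanish on no interval.

| | No rank condition | Linearly independent components |
|---|---|---|
| No fixed effect | $2K-1$ | $3$ |
| Fixed effect, levels observed | $2K$ | $2K$ |
| Fixed effect, differences only | $2K+1$ | $2K+1$ |

Our second finding is that a generic model with fixed effects is identified from two measurements, for every $K$. This is a version of Kotlarski's lemma for mixtures. It does not rest on support restrictions. The identifying information comes from differences across types in the distribution of $\alpha$, which are absent from the ordinary finite mixture. Two measurements also yield a $\sqrt N$-consistent estimator of the mixing proportions.

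The theorem of Hu and Schennach (2008) for continuous latent variables does not cover this model, because its injectivity condition fails; see Section 1. Kitamura and Laage (2018) study mixtures with "fixed effects" in a different sense, namely proportions that depend on covariates. The closest algebraic problem is heterogeneous multi-reference alignment, where several randomly shifted signals are recovered from shift-invariant moments (Perry et al. 2019; Bandeira et al. 2023). There the shifts are uniform. Here their distributions are unknown and type-specific, and must be recovered too.

Section 1 sets up the model and gives the upper bound. Section 2 constructs the examples. Section 3 treats two measurements, and Section 4 turns to estimation. Longer proofs are in two appendices.

## 1. Identification

Let the latent type $x$ equal $k\in\{1,\dots,K\}$ with probability $\omega_k>0$. We observe
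$$y_t=\alpha+\eta_t,\qquad t=1,\dots,T.$$
Given $x=k$, the variables $\alpha,\eta_1,\dots,\eta_T$ are independent, $\alpha$ has distribution $G_k$, and each $\eta_t$ has distribution $F_k$. A *model* is a collection $\theta=(\omega_k,G_k,F_k)_{k\le K}$. Setting $\alpha=0$ gives the finite mixture, and setting $K=1$ gives the additive model.

Two models are *equivalent* if they differ only by a relabeling of types and by moving, within each type, a constant from $\alpha$ to the shocks. Identification always means identification up to equivalence.

Write $\iota=\sqrt{-1}$. Let $\varphi_k$ be the characteristic function of $F_k$, and let $a_k$ be $\omega_k$ times that of $G_k$. The characteristic function of the data is
$$\Phi(s_1,\dots,s_T)=\sum_{k=1}^K a_k(s_1+\dots+s_T)\prod_{t=1}^T\varphi_k(s_t).\tag{1.1}$$

The measurements are i.i.d. given $(\alpha,x)$, so this is a mixture whose components are the translates of the $F_k$. For $K\geq2$, the map from signed measures on $(\alpha,x)$ to signed measures on $y_t$ is never injective. Indeed, putting $F_2$ on type 1 and $-F_1$ on type 2 produces $F_2*F_1-F_1*F_2=0$.

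**ASSUMPTION 1 (TYPES).** *(i) No $F_k$ is a translate of another. (ii) No $\varphi_k$ vanishes on an interval.*

Part (i) is a normalization, since types that violate it can be merged. Part (ii) holds if $\varphi_k$ has no zeros. It also holds if $F_k$ has *exponential moments*, by which we mean that its moment generating function is finite near zero.

**THEOREM 1 (UPPER BOUND).** *Consider two models that satisfy Assumption 1, with $K$ and $K'$ types.*

*(i) If $T\ge K+K'$ and they generate the same distribution of $(y_1,\dots,y_T)$, then they are equivalent.*

*(ii) If $T\ge K+K'+1$ and they generate the same distribution of the differences $(y_t-y_T)_{t<T}$, then they have the same proportions and shock distributions, up to relabeling and translation.*

The proof, in Appendix B, uses one measurement to eliminate each type from (1.1).

## 2. Lower bound

Bonhomme et al. (2013) assume that the component densities are linearly independent. The corresponding condition here is the following.

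**ASSUMPTION 2 (RANK).** *The $F_k$ have densities $f_k$, and the functions $f_k(\cdot-c)$, for $k\le K$ and $c\in\mathbb R$, are linearly independent.*

Suppose that $\alpha$ were known to take finitely many values. Under Assumption 2 their theorem would then give identification from three measurements, however numerous those values were. Once $\alpha$ is unrestricted, Assumption 2 does not improve Theorem 1 at all.

**THEOREM 2 (LOWER BOUND).** *For every $K\ge1$ there are pairs of $K$-type models with the following properties. All satisfy Assumptions 1 and 2, and all $F_k$ and $G_k$ have smooth positive densities and exponential moments. No shock distribution of one model in a pair is a translate of a shock distribution of the other.*

*(i) One pair generates the same distribution of $2K-1$ measurements. If $K\ge2$ and $\varepsilon>0$, it can be chosen so that the largest mixing proportion exceeds $1-\varepsilon$ in one model and is below $1/2+\varepsilon$ in the other.*

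*(ii) Another pair generates the same distribution of the differences of $2K$ measurements.*

We prove the theorem here, as the examples are explicit. They rest on a residue identity of a kind familiar from indeterminate moment problems; see Leipnik (1981) and Borichev and Sodin (1998).

### 2.1. An identity

Put $m=2K$, choose $0<\mu_1<\dots<\mu_m<1$, and set $b=m/2-\sum_k\mu_k$. The function
$$\vartheta(z)=\prod_{j\ge0}(1-e^{-j}z)\prod_{j\ge1}(1-e^{-j}/z)$$
is holomorphic for $z\neq0$. Its zeros are simple and lie at $e^j$, $j\in\mathbb Z$. Shifting the products gives $\vartheta(ez)=-ez\,\vartheta(z)$. Define
$$Q(w)=\prod_{k=1}^m\vartheta(e^{w-\mu_k}),\qquad q(w)=\frac m2w^2+bw .$$
Then $Q$ is entire, has period $2\pi\iota$, and is real on the real line. Its zeros in the strip $|\operatorname{Im}w|\le\pi$ are simple and form the set $\bigcup_k(\mu_k+\mathbb Z)$.

Since $m$ is even, $Q(w+1)=e^{q(w+1)-q(w)}Q(w)$, so $Qe^{-q}$ has period one. Therefore
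$$Q'(\lambda)=d_k\,e^{q(\lambda)}\qquad\text{for }\lambda\in\mu_k+\mathbb Z,$$
with real constants $d_k\neq0$. These alternate in sign, because the $\mu_k$ are consecutive simple zeros of a real function.

Fix $r\in\mathbb Z$ and integrate $e^{rw}/Q(w)$ around the rectangle with corners $\pm j\pm\pi\iota$, where $j$ is a positive integer. The horizontal sides cancel by periodicity. On the vertical sides, $|Q(\pm j+\iota s)|=|Q(\iota s)|e^{q(\pm j)}$, and $|Q(\iota s)|$ is bounded away from zero. The integral thus tends to zero as $j\to\infty$. The residue theorem gives
$$\sum_{k=1}^m\frac{(-1)^k}{|d_k|}\sum_{\lambda\in\mu_k+\mathbb Z}\exp\Big(r\lambda-\frac m2\lambda^2-b\lambda\Big)=0\qquad\text{for all }r\in\mathbb Z.\tag{2.1}$$

### 2.2. The examples

We start with integer-valued shocks. Let
$$\nu_k(n)=Z_k^{-1}e^{-(n-\mu_k)^2/2},\qquad n\in\mathbb Z,$$
where $Z_k$ is the normalizing constant. For integers $n_1,\dots,n_T$ with sum $r$, and for $\lambda=j+\mu_k$ with $j\in\mathbb Z$,
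$$Z_k^T\prod_{t=1}^T\nu_k(n_t-j)=\exp\Big(-\frac12\sum_tn_t^2\Big)\exp\Big(r\lambda-\frac T2\lambda^2\Big).\tag{2.2}$$

For part (i), take $T=m-1$ and define finite positive measures on $\mathbb Z$ by
$$H_k(j)=\frac{Z_k^T}{|d_k|}\exp\Big(-\frac12(j+\mu_k)^2-b(j+\mu_k)\Big).$$
Equations (2.1) and (2.2) give
$$\sum_{k\text{ odd}}\sum_jH_k(j)\prod_t\nu_k(n_t-j)=\sum_{k\text{ even}}\sum_jH_k(j)\prod_t\nu_k(n_t-j).$$
Summing over $(n_1,\dots,n_T)$ shows that the odd and the even $H_k$ have the same total mass. Divide by this mass. Each side is then the distribution of the data in a $K$-type model, with $\omega_kG_k\propto H_k$ and $F_k=\nu_k$.

For part (ii), take $T=m$ and $\mu_k=(k-\frac12)/m$, so that $b=0$. Under type $k$, the differences equal $(n_1,\dots,n_{T-1})$ with probability $\sum_j\prod_{t\le T}\nu_k(n_t-j)$, where $n_T=0$. Take $\omega_k\propto Z_k^T/|d_k|$ and $\alpha=0$. By (2.1) and (2.2), the odd and the even types generate the same distribution of differences.

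In both constructions, now add independent standard normal variables to $\alpha$ and to each shock. Observational equivalence is preserved. All distributions then have smooth positive densities and exponential moments, so Assumption 1(ii) holds.

Next we show that the translates of all $2K$ shock densities are jointly linearly independent. The normal characteristic function has no zeros, so any linear relation among them also holds among the translates of the $\nu_k$. Translates whose shifts differ modulo one have disjoint supports, so we may assume that all shifts $c$ are integers. The relation then reads
$$\sum_{(k,c)}\gamma_{kc}\,e^{n(c+\mu_k)}=0\qquad\text{for all }n\in\mathbb Z,$$
where the $\gamma_{kc}$ are nonzero multiples of the original coefficients. The numbers $c+\mu_k$ are distinct, so all coefficients vanish by the Vandermonde determinant. This proves Assumptions 1(i) and 2. It also shows that the two models share no shock distribution, even up to translation.

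Finally, consider the proportions in part (i) when $K\ge2$. We have
$$d_k=e^{-q(\mu_k)}\,\vartheta'(1)\prod_{\ell\ne k}\vartheta(e^{\mu_k-\mu_\ell}).$$
The mass of $H_k$ is $|d_k|^{-1}$ times a positive continuous function of $(\mu_1,\dots,\mu_m)\in[0,1]^m$. Set $\mu_1=\mu_2-h$ and $\mu_3=\mu_2+h$, and let $h\downarrow0$ with the other points fixed. The masses of $H_1,H_2,H_3$ grow like $h^{-2}$, in the limiting ratio $1:2:1$. The remaining masses stay bounded. Hence $\omega_2\to1$ in the even model, while $\omega_1,\omega_3\to1/2$ in the odd model. Theorem 2 follows. □

In particular, for $K\ge2$ and $T\le 2K-1$, no estimator of the largest mixing proportion is consistent at every model that satisfies Assumptions 1 and 2. Three measurements fail already for two types.

## 3. Identification from two measurements

### 3.1. A finite grid of frequencies

With $T=2$, equation (1.1) becomes $\Phi(s,t)=\sum_ka_k(s+t)\varphi_k(s)\varphi_k(t)$. We first study it on a grid. Let $p$ be the smallest prime above $9K^2$, and define
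$$\mathcal I=\{-2p,\dots,2p\},\qquad\mathcal U=\{-3p,\dots,3p\},\qquad E=\{(i,j)\in\mathcal I^2:i+j\in\mathcal U\}.$$
Elements of $E$ are called *cells*. A pair $(\mathbf a,\mathbf b)\in\mathbb C^{\mathcal U}\times\mathbb C^{\mathcal I}$ defines the *product array*
$$z(i,j)=\mathbf a(i+j)\,\mathbf b(i)\,\mathbf b(j),\qquad(i,j)\in E.$$
Let $L\subset\mathbb C^E$ be the linear space of arrays of the form
$$\xi(i,j)=A(i+j)+B(i)+B(j).$$
Arrays are multiplied entrywise. If $\mathbf a$ and $\mathbf b$ have no zero entry, then $zL$ is the range of the Jacobian of $(\mathbf a,\mathbf b)\mapsto z$.

A *configuration* consists of $K$ pairs $(\mathbf a_k,\mathbf b_k)$, with product arrays $z_1,\dots,z_K$. We call it *regular* if three conditions hold.

- **(R1)** All its entries are nonzero, and the numbers $z_k(0,0)$ are distinct.
- **(R2)** The sum $z_1L+\dots+z_KL$ is direct.
- **(R3)** Any $K$ complex product arrays, zero entries allowed, whose sum is $\sum_kz_k$ are a permutation of $z_1,\dots,z_K$.

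A model $\theta$ and a mesh $\delta>0$ define the configuration $\mathbf a_k(u)=a_k(u\delta)$, $\mathbf b_k(i)=\varphi_k(i\delta)$. It lies in the affine space $\mathcal A$ given by $\sum_k\mathbf a_k(0)=1$ and $\mathbf b_k(0)=1$ for all $k$.

**PROPOSITION 1 (GRID).** *For every $K$ there is a polynomial $P$, not identically zero on $\mathcal A$, such that every configuration with $P\neq0$ is regular.*

The proof is in Appendix A. Fix such a $P$, and let $\Delta_\theta(\delta)$ be its value at the configuration defined by $\theta$ and $\delta$.

### 3.2. Generic identification

**ASSUMPTION 3 (NON-DEGENERACY).** *The function $\Delta_\theta$ vanishes on no subinterval of $(0,\infty)$.*

This takes the place of the usual condition that characteristic functions have no zeros. If all $F_k$ and $G_k$ have exponential moments, then $\Delta_\theta$ is real-analytic. In that case Assumption 3 holds as soon as $\Delta_\theta(\delta)\neq0$ for one $\delta$.

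**THEOREM 3 (TWO MEASUREMENTS).** *Let the $K$-type model $\theta$ satisfy Assumption 3. Every model with at most $K$ types that generates the same distribution of $(y_1,y_2)$ is equivalent to $\theta$.*

The competing model need not satisfy any of Assumptions 1–3.

The next theorem shows that Assumption 3 is generic. Convex combinations of models are formed separately for $\omega_k$, $G_k$ and $F_k$. Models carry the topology of total variation.

**THEOREM 4 (GENERICITY).** *Fix $K$.*

*(i) Take any model whose $F_k$ and $G_k$ have densities and exponential moments, and any $\varepsilon\in(0,1)$. Multiplying its proportions and densities by suitable factors with values in $[1-\varepsilon,1+\varepsilon]$ gives a model that satisfies Assumption 3.*

*(ii) If $\theta^*$ satisfies Assumption 3 and $\theta$ is arbitrary, then $(1-t)\theta+t\theta^*$ satisfies it for all but countably many $t\in[0,1]$. If both models have exponential moments, there are finitely many exceptions.*

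*(iii) The models that satisfy Assumption 3 form a dense $G_\delta$ set. Among models with exponential moments, they form an open dense set.*

Three comments are in order. First, the number two is the smallest possible, because a single measurement cannot separate $\alpha$ from $\eta_1$.

Second, by part (i), the identified models include some in which all types have nearly the same normal distributions, with likelihood ratios uniformly close to one. Identification therefore does not come from regions where only one type is present.

Third, there is no conflict with the failure of identification from two measurements in ordinary mixtures. Suppose that $G_1=G_2$ and that (R1) holds. Then the nonzero array
$$\mathbf a_1(i+j)\big[\mathbf b_1(i)\mathbf b_2(j)+\mathbf b_2(i)\mathbf b_1(j)\big]$$
lies in both $z_1L$ and $z_2L$, so (R2) fails. For $K\ge2$, models without a fixed effect thus belong to the exceptional set, as do models in which $\alpha$ is independent of $x$.

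## 4. Estimation

Let $(y_{n1},y_{n2})$, $n=1,\dots,N$, be a random sample, and let $K$ be known. For a mesh $\delta$, define arrays on $E$ by
$$\psi_n(i,j)=\exp\{\iota\delta(iy_{n1}+jy_{n2})\},\qquad\widehat\Psi=\frac1N\sum_{n=1}^N\psi_n.$$
Their mean is $\Psi=\sum_kz_k$, where the $z_k$ are the product arrays of the true model.

Let $\widehat z_1,\dots,\widehat z_K$ minimize the Euclidean norm $\|\widehat\Psi-\sum_k\widehat z_k\|$ over complex configurations whose entries have modulus at most two. As $z_k(0,0)=\omega_k$, we set
$$\widehat\omega_k=\operatorname{Re}\widehat z_k(0,0).$$
True and estimated types are labeled in increasing order of their proportions.

Under (R2), let $\Pi_k$ be the linear map that projects an array orthogonally onto $z_1L\oplus\dots\oplus z_KL$ and then keeps the $k$th summand.

**THEOREM 5 (MIXING PROPORTIONS).** *Suppose that $\Delta_\theta(\delta)\ne0$. Then, for each $k$,*
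$$\widehat z_k-z_k=\Pi_k(\widehat\Psi-\Psi)+o_P(N^{-1/2}).$$
*Consequently $\sqrt N(\widehat\omega-\omega)\xrightarrow{L}\mathcal N(0,\mathscr V)$, where $\mathscr V$ is the covariance matrix of the vector with entries $\operatorname{Re}(\Pi_k\psi_n)(0,0)$.*

Under Assumption 3 the condition holds for an open dense set of meshes. With exponential moments it fails only at isolated values of $\delta$. The expansion also gives $\sqrt N$-consistent estimators of $|\varphi_k(j\delta)|^2=z_k(j,-j)/z_k(0,0)$ for $j\in\mathcal I$.

## Conclusion

The guarantee that three measurements identify a mixture with linearly independent components does not survive the addition of a fixed effect. Under Assumption 1 the exact requirement is $2K$ measurements, or $2K+1$ if only differences are used, with or without linear independence. For generic models the requirement is two.

Several questions remain. Our proof gives no closed form for the polynomial in Assumption 3, and an interpretable sufficient condition would be useful. The least-squares problem in Section 4 is not convex, and we do not provide an algorithm that is guaranteed to solve it. Finally, we have not derived convergence rates for the densities, whose recovery involves deconvolution already when $K=1$.

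## Appendix A. Analysis of the grid problem

We establish uniqueness by studying tangent spaces, an approach that goes back to Terracini; see Chiantini and Ottaviani (2012) and Massarenti and Mella (2024). The key step is to show that (R2) survives the deletion of all cells that involve one coordinate. A similar redundancy condition yields global rigidity of graphs in Tanigawa (2015). We use no theorem from these papers.

A *site* is an element of the disjoint union of $\mathcal U$ and $\mathcal I$. The cell $(i,j)$ *involves* the sites $i,j\in\mathcal I$ and $i+j\in\mathcal U$. For a site $v$, let $\xi^v\in L$ count how many times each cell involves $v$. An element of $L$ is unchanged if we subtract from $(A,B)$ a *null pair*, that is, a pair of the form $A(u)=-2c-\beta u$, $B(i)=c+\beta i$.

Let $\zeta=e^{2\pi\iota/p}$ and
$$z_k^\circ(i,j)=\zeta^{k(i-j)^2},\qquad k=1,\dots,K.$$
Because $(i-j)^2=2i^2+2j^2-(i+j)^2$, these are product arrays, and the array $(i-j)^2$ belongs to $L$.

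**LEMMA A.1.** *Let $A_k,B_k,C_k$ be functions on $\mathbb Z/p\mathbb Z$ such that*
$$\sum_kz_k^\circ(i,j)\big[A_k(i+j)+B_k(i)+C_k(j)\big]=0$$
*for all residues $i,j$. Then every $B_k$ is constant.*

PROOF. Put $(i,j)=(t+d,t-d)$. Multiply by $\zeta^{-rt}$, where $r\not\equiv0$, and sum over $t$. This gives, for all $d$,
$$\sum_k\zeta^{4kd^2}\big[\gamma_k+\widehat B_k(r)\zeta^{rd}+\widehat C_k(r)\zeta^{-rd}\big]=0.$$
Here $\widehat B_k(r)=\sum_tB_k(t)\zeta^{-rt}$, $\widehat C_k$ is defined likewise, and $\gamma_k$ does not depend on $d$.

Consider the $3K$ vectors $d\mapsto\zeta^{4kd^2+\epsilon rd}$ with $\epsilon\in\{0,\pm1\}$. Each has squared norm $p$. Two with the same $k$ are orthogonal. For two with different $k$, the inner product is a quadratic Gauss sum and has modulus $\sqrt p$. Since $3K\sqrt p<p$, the Gram matrix is strictly diagonally dominant, and the vectors are linearly independent. Thus $\widehat B_k(r)=0$ for all $r\not\equiv0$. □

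**LEMMA A.2.** *Let $v$ be a site and let $\xi_1,\dots,\xi_K\in L$. If $\sum_kz_k^\circ\xi_k$ vanishes at every cell that does not involve $v$, then each $\xi_k$ is a multiple of $\xi^v$.*

PROOF. Write $\xi_k(i,j)=A_k(i+j)+B_k(i)+B_k(j)$. For an integer interval $I=[l,h]\subset\mathcal I$, put $U(I)=[2l+p,2h-p]$. Then $U(I)\subset U(\mathcal I)=\mathcal U$.

*Step 1: a starting interval.* Take $I_0=[1,2p]$ if the index of $v$ is at most zero, and $I_0=[-2p,-1]$ otherwise. Cells with $i,j\in I_0$ and $i+j\in U(I_0)$ do not involve $v$. Write $I_0=[l,l+2p-1]$ and $R=[l,l+p-1]$.

For $i,j\in R$, both $(i+p,j)$ and $(i,j+p)$ are such cells. Subtracting their equations gives
$$\sum_kz_k^\circ(i,j)\big[S_k(i)-S_k(j)\big]=0,\qquad S_k(i)=B_k(i+p)-B_k(i).$$
By Lemma A.1, $S_k$ is constant on $R$. After subtracting a null pair, $B_k$ is $p$-periodic on $I_0$.

The cells with $i\in R$ and $i+j\in[2l+p,2l+2p-1]$ are also of the above kind. They represent each pair of residues exactly once. By Lemma A.1 again, $B_k$ is constant on $I_0$. After subtracting another null pair, $B_k=0$ on $I_0$.

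*Step 2: enlarging the interval.* We use the following fact. If $\sum_k\gamma_k\zeta^{kd^2}=0$ for $p-2$ distinct residues $d$, then all $\gamma_k$ are zero. Indeed, $\zeta^{d^2}$ takes at least $(p-2)/2\ge K$ distinct values, and each is a root of the polynomial $\sum_k\gamma_kX^{k-1}$.

Suppose that $I=[l,h]\supset I_0$ and that every $B_k$ vanishes on $I$, except possibly at $v$. Take a site $u\in U(I)$ other than $v$. There are $p$ consecutive values of $i$ with $i,u-i\in I$. At most two of the cells $(i,u-i)$ involve $v$. At the others $\xi_k=A_k(u)$, and the differences $2i-u$ are distinct modulo $p$. Hence $A_k(u)=0$ for all $k$.

Now suppose that $h<2p$ and that the site $h+1\in\mathcal I$ is not $v$. The $p-1$ cells $(h+1,j)$ with $l\le j\le l+p-2$ have their sums in $U(I)$, because $h-l\ge2p-1$. At most one involves $v$. At the others $\xi_k=B_k(h+1)$, so $B_k(h+1)=0$. The hypothesis therefore extends to $[l,h+1]$, and it does so trivially if $h+1$ is the site $v$. The cells $(l-1,j)$ with $h-p+2\le j\le h$ extend it to the left in the same way.

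Eventually $I=\mathcal I$. Then $A_k$ and $B_k$ vanish at every site other than $v$. □

**LEMMA A.3.** *A configuration whose entries are algebraically independent over $\mathbb Q$ is regular.*

PROOF. Condition (R1) is immediate.

*Step 1: condition (R2).* Fix a site $v$. Consider the linear map that sends $(A_k,B_k)_{k\le K}$ to the restriction of $\sum_kz_k\xi_k$ to the cells not involving $v$. Its matrix entries are integer polynomials in the configuration. Its kernel always contains the fixed subspace on which every $\xi_k$ is a multiple of $\xi^v$.

By Lemma A.2, the kernel equals this subspace at one configuration. A minor of the corresponding size is thus a nonzero integer polynomial, and it cannot vanish at our configuration. Hence the conclusion of Lemma A.2 holds with $z_k$ in place of $z_k^\circ$.

If $\sum_kz_k\xi_k=0$ on all of $E$, apply this conclusion at two different sites of $\mathcal U$. It gives $\xi_k=0$, which is (R2). Write $W=\bigoplus_kz_kL$, so that $\dim W=K\dim L$.

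*Step 2: the tangent spaces of a competitor.* Suppose that $\sum_kz_k=\sum_\ell z'_\ell$ for $K$ product arrays $z'_\ell$. Let $\mathcal T_\ell$ be the range of the Jacobian of $(\mathbf a,\mathbf b)\mapsto z$ at a pair that represents $z_\ell'$. The Jacobian has rank $\dim L$ on a dense set, so $\dim\mathcal T_\ell\le\dim L$. Also $z'_\ell L\subset\mathcal T_\ell$, because $z'_\ell\xi^v$ is the coordinate at $v$ times the partial derivative in that coordinate.

A derivation of $\mathbb C$ is an additive map $D:\mathbb C\to\mathbb C$ that obeys the product rule. Its values on algebraically independent numbers can be prescribed freely (Lang 2002, Chapter VIII, §5). Given $\xi_1,\dots,\xi_K\in L$, we may thus choose $D$ with
$$D\mathbf a_k(u)=A_k(u)\mathbf a_k(u),\qquad D\mathbf b_k(i)=B_k(i)\mathbf b_k(i).$$
Then $Dz_k=z_k\xi_k$, while the product rule gives $Dz'_\ell\in\mathcal T_\ell$. Applying $D$ to $\sum_kz_k=\sum_\ell z'_\ell$ shows that $W\subset\sum_\ell\mathcal T_\ell$. The right-hand side has dimension at most $K\dim L$, so the two spaces coincide. In particular, $z'_\ell L\subset W$.

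*Step 3: each competing array is a linear combination of the $z_k$.* Fix $\ell$ and write $z'=z'_\ell$. For each site $v$, the array $z'\xi^v$ lies in $W$ and vanishes at the cells not involving $v$. By Step 1 it equals $\sum_kc_k(v)z_k\xi^v$ for some numbers $c_k(v)$. Denote these numbers by $A_k$ on $\mathcal U$ and by $B_k$ on $\mathcal I$. At every cell,
$$z'(i,j)=\sum_kB_k(i)z_k(i,j)=\sum_kB_k(j)z_k(i,j)=\sum_kA_k(i+j)z_k(i,j).\tag{A.1}$$
It follows that $\sum_kz_k[B_k(i)+B_k(j)-2A_k(i+j)]=0$. By (R2), each bracket vanishes. Comparing the cells $(i+1,0)$ and $(i,1)$ gives $B_k(i)=c_k+\beta_ki$.

Equation (A.1) now yields $\sum_kz_k\beta_k(i-j)=0$. Multiply by $i-j$. Since $(i-j)^2\in L$, (R2) gives $\beta_k=0$. Hence $z'=\sum_kc_kz_k$.

*Step 4: at most one coefficient is nonzero.* Suppose, say, that $c_1c_2\ne0$. By (R2), the map $\xi\mapsto z'\xi$ is injective on $L$, so $z'L=\mathcal T_\ell$. Choose $D$ as in Step 2, with $\xi_1$ non-constant and $\xi_k=0$ for $k\geq2$. Then $Dz'=z'\xi'$ for some $\xi'\in L$. On the other hand, $Dz'=\sum_kz_k(Dc_k+c_k\xi_k)$. Constant arrays belong to $L$, so (R2) gives
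$$c_k\xi'=Dc_k+c_k\xi_k\qquad\text{for every }k.$$
The equation for $k=2$ makes $\xi'$ constant. The equation for $k=1$ then makes $\xi_1$ constant, a contradiction.

So each $z'_\ell$ is a multiple of a single $z_k$. The $z_k$ are linearly independent, and there are only $K$ arrays $z_\ell'$. The equality of the sums therefore forces (R3). □

**Proof of Proposition 1.** The configurations that violate (R3) form the projection of a set defined by polynomial equations and inequations with rational coefficients. By Chevalley's theorem, that is, quantifier elimination for algebraically closed fields (Marker 2002, §3.2), this projection is a finite union of sets
$$\{g_1=\dots=g_n=0,\ g_0\ne0\}$$
with rational polynomials $g_i$. By Lemma A.3 it contains no algebraically independent point. Each nonempty piece therefore has a nonzero polynomial among its $g_1,\dots,g_n$.

Let $P_0$ be the product of one such polynomial for each piece, all entries of the configuration, the differences $z_k(0,0)-z_\ell(0,0)$ for $k<\ell$, and a nonzero minor that guarantees (R2). Then $P_0$ is a nonzero polynomial, and $P_0\ne0$ implies regularity.

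It remains to normalize. Choose a configuration with $P_0\neq0$ and $\sigma=\sum_kz_k(0,0)\ne0$, and put $\tau_k=\mathbf b_k(0)$. Holding these constants fixed, consider the linear map
$$\Gamma:(\mathbf a_k,\mathbf b_k)_k\mapsto(\sigma\tau_k^{-2}\mathbf a_k,\tau_k\mathbf b_k)_k.$$
It multiplies every product array by $\sigma$, so both it and its inverse preserve regularity. It sends a point of $\mathcal A$ to the chosen configuration. Take $P=P_0\circ\Gamma$. □

## Appendix B. Remaining proofs

**LEMMA B.1.** *Let $\varphi_1,\dots,\varphi_m$ be the characteristic functions of distributions that satisfy Assumption 1, and let $c_1,\dots,c_m:\mathbb R\to\mathbb C$ be continuous. If $T\ge m$ and*
$$\sum_{k=1}^mc_k(s_1+\dots+s_T)\prod_{t=1}^T\varphi_k(s_t)=0\quad\text{on }\mathbb R^T,\tag{B.1}$$
*then all $c_k$ vanish identically.*

PROOF. Each product in (B.1) is nonzero on a dense set. This settles $m=1$, and we proceed by induction.

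Suppose that $c_j\not\equiv0$. The $j$th term is then nonzero at some point, and so is another term. Thus $c_j(u_0)c_k(u_0)\neq0$ for some $u_0$ and some $k\ne j$.

Put $v=s_1+\dots+s_{T-1}$ and fix $s,s'\in\mathbb R$. Multiply (B.1) at $s_T=s$ by $c_j(v+s')\varphi_j(s')$. Multiply (B.1) at $s_T=s'$ by $c_j(v+s)\varphi_j(s)$, and subtract. The $j$th term cancels. What remains has the form (B.1), with $m-1$ terms and $T-1$ variables. By induction,
$$c_k(v+s)c_j(v+s')\varphi_k(s)\varphi_j(s')=c_k(v+s')c_j(v+s)\varphi_k(s')\varphi_j(s)$$
for all $v,s,s'$.

Let $\rho=\varphi_k/\varphi_j$ on the dense open set $S=\{\varphi_j\ne0\}$. Take $v=u_0-s$ and $s'=s+d$. For some $\varepsilon>0$,
$$\rho(s+d)=\lambda(d)\rho(s),\qquad\lambda(d)=\frac{c_k(u_0)c_j(u_0+d)}{c_j(u_0)c_k(u_0+d)},$$
whenever $|d|\le\varepsilon$ and $s,s+d\in S$.

Setting $s=0$ shows that $\lambda=\rho$ near zero. So $\rho$ is continuous and multiplicative near zero, and after shrinking $\varepsilon$ we have $\lambda(d)=\rho(d)=e^{\kappa d}$ for $|d|\le\varepsilon$. The constant $\kappa$ is purely imaginary because $\rho(-d)=\overline{\rho(d)}$.

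The function $e^{-\kappa s}\rho(s)$ takes equal values at any two points of $S$ within distance $\varepsilon$. As $S$ is dense, it is constant on $S$. By continuity $\varphi_k(s)=e^{\kappa s}\varphi_j(s)$ everywhere, contrary to Assumption 1(i). □

**Proof of Theorem 1.** Replace the second model by an equivalent one in which any shock distribution that is a translate of one in the first model equals it. The two models together then contain $m\le K+K'$ distinct shock distributions, and these satisfy Assumption 1.

Subtracting the two versions of (1.1) gives (B.1) with $c_k=a_k-a'_k$, where an absent type contributes zero. By Lemma B.1, $a_k=a'_k$ for all $k$. A type that is present has $a_k(0)>0$, so the models have the same types, proportions and distributions. This proves (i).

For (ii), the differences $y_t-y_T=-\eta_T+\eta_t$ follow a model with $T-1$ measurements, the same $\omega_k$ and $F_k$, and individual effect $-\eta_T$. Apply (i). □

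**Proof of Theorem 3.** The set $\mathcal D=\{\delta>0:\Delta_\theta(\delta)\ne0\}$ is dense in $(0,\infty)$. Mark the competing model with primes, and pad it with zero arrays if it has fewer than $K$ types.

For $\delta\in\mathcal D$, (R3) shows that its product arrays are a permutation of the true ones. Their entries at $(0,0)$ are the proportions, which are distinct by (R1) and do not depend on $\delta$. The competitor thus has $K$ types, and a single labeling gives $z_k'=z_k$ for all $\delta\in\mathcal D$.

Fix $k$, drop it from the notation, and put $\rho=\varphi'/\varphi$ where $\varphi\ne0$. By (R1), no factor of $z=z'$ vanishes. Comparing the cells $(i+1,0)$ and $(i,1)$ for $i=1,2$ gives
$$\rho(2\delta)=\rho(\delta)^2,\qquad\rho(3\delta)=\rho(\delta)^3,\qquad\delta\in\mathcal D.\tag{B.2}$$

Choose $\varepsilon$ so that $\varphi\neq0$ and $|\rho-1|<1/2$ on $[0,\varepsilon]$. Put $h(s)=s^{-1}\log\rho(s)$, with the principal logarithm. By (B.2) and continuity, $h(s)=h(s/2)=h(s/3)$ on $(0,\varepsilon]$. The numbers $2^i3^j$, $i,j\in\mathbb Z$, are dense in $(0,\infty)$, so $h$ equals a constant $\kappa$. Thus $\varphi'(s)=e^{\kappa s}\varphi(s)$ on $[0,\varepsilon]$.

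If this identity holds on $[0,c]$, then (B.2) and continuity extend it to $[0,2c]$. It therefore holds for all $s\ge0$. The cell $(1,-1)$ gives $|\varphi'(\delta)|=|\varphi(\delta)|$, so $\kappa$ is purely imaginary. The cell $(1,0)$ gives $a'(s)=e^{-\kappa s}a(s)$ on $\mathcal D$, and hence for all $s\ge0$. Complex conjugation covers $s<0$. Within each type, the two models differ only by a constant moved from $\alpha$ to the shocks. □

**Proof of Theorem 4.** (i) Let $f$ be a density, and let $h$ range over real trigonometric polynomials of degree at most $3p$. The real-linear map
$$h\mapsto\Big(\int e^{\iota jy}h(y)f(y)\,dy\Big)_{j=0}^{3p}\in\mathbb R\times\mathbb C^{3p}$$
is injective, since a zero image implies $\int h^2f=0$. Both spaces have dimension $6p+1$, so it is bijective. Consider the densities $(1+h)f$ with $\int hf=0$ and $\sup|h|<\varepsilon$. The values of their characteristic functions at $1,\dots,3p$ fill an open subset of $\mathbb C^{3p}$.

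Perturb every density of the model in this way, and perturb the proportions too. The configurations at $\delta=1$ then fill an open subset of the real affine space
$$\big\{\mathbf a_k(-u)=\overline{\mathbf a_k(u)},\ \mathbf b_k(-i)=\overline{\mathbf b_k(i)}\big\}\cap\mathcal A.$$
The complexification of this space is $\mathcal A$, so $P$ cannot vanish on that subset. Hence $\Delta_{\theta^*}(1)\ne0$ for some perturbed model $\theta^*$. Exponential moments are preserved, so $\Delta_{\theta^*}$ is analytic and Assumption 3 holds.

(ii) Take a countable dense set of meshes at which $\Delta_{\theta^*}\ne0$. At each of them, $\Delta_{(1-t)\theta+t\theta^*}(\delta)$ is a polynomial in $t$ that is nonzero at $t=1$. Exclude the roots of these polynomials. With exponential moments, one mesh is enough.

(iii) Density follows from (i) and (ii) by letting $t\downarrow0$. For each interval with rational endpoints, the condition that $\Delta_\theta$ be nonzero somewhere on it is open in $\theta$. Assumption 3 is the intersection of these countably many conditions. With exponential moments, it is the single open condition $\Delta_\theta\not\equiv0$. □

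**Proof of Theorem 5.** The true configuration is feasible. The residual $\widehat e=\widehat\Psi-\sum_k\widehat z_k$ therefore satisfies
$$\|\widehat e\|\le\|\widehat\Psi-\Psi\|=O_P(N^{-1/2}),$$
and so $\sum_k\widehat z_k-\Psi=O_P(N^{-1/2})$. The feasible set is compact. By (R3) and the distinctness of the proportions, $\widehat z_k\to z_k$ in probability.

With probability tending to one, $\widehat z_k$ has no zero entry. Every site is involved in some cell, so its factors have no zero entry either. Taking logarithms of the factors gives $\widehat z_k=z_k\exp(\xi)$ for some $\xi\in L$.

Let $\widehat\xi_k$ be the entrywise principal logarithm of $\widehat z_k/z_k$. It tends to zero, and it differs from $\xi$ by an array with entries in $2\pi\iota\mathbb Z$. The space $L$ is the kernel of an integer matrix $M$. The vector $M\widehat\xi_k$ has entries in $2\pi\iota\mathbb Z$ and tends to zero. Hence $\widehat\xi_k\in L$ with probability tending to one. Moreover,
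$$\sum_k\widehat z_k-\Psi=\sum_kz_k\widehat\xi_k+O_P\Big(\sum_k\|\widehat\xi_k\|^2\Big),\tag{B.3}$$
and (R2) gives $\widehat\xi_k=O_P(N^{-1/2})$.

The true entries have modulus at most one, so all arrays $z_k\exp(\xi)$ with small $\xi\in L$ are feasible. The first-order condition therefore makes $\widehat e$ orthogonal to $\sum_k\widehat z_kL$. By (R2), the orthogonal projection onto this space converges to the projection onto $\bigoplus_kz_kL$. Thus $\Pi_k\widehat e=o_P(N^{-1/2})$.

Applying $\Pi_k$ to (B.3) gives $z_k\widehat\xi_k=\Pi_k(\widehat\Psi-\Psi)+o_P(N^{-1/2})$. Since $\widehat z_k-z_k=z_k\widehat\xi_k+O_P(N^{-1})$, this is the stated expansion. The $\psi_n$ are bounded and i.i.d., so the central limit theorem applies. □
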